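# Unbiased Simulation and Nearly Tight Communication and Memory Bounds for Cox's Partial Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how many bits must be communicated or stored in order to maximize Cox's partial likelihood. We consider $n$ arbitrary records with covariates in the unit ball of $\mathbb R^p$ and a fixed ridge penalty, and we ask for the maximizer to within a small distance $\epsilon$.

When the records are divided among $k\le n/6$ sites that talk to a coordinator, and $\epsilon\le c/\sqrt k$, the cost is $kp+\min\{n,(k/\epsilon)^{2/3}\}$ bits. It is attained by a stratified unbiased gradient simulation algorithm. For deterministic algorithms the cost is $kp+\min\{n,k/\epsilon\}$.

When the records are read in polylogarithmically many passes, the memory required is $p+\min\{n,\epsilon^{-2/3}\}$ in arbitrary order and $p+\min\{n,1/(\epsilon\sqrt n)\}$ in random order. For fixed $p$, a single pass attains the random-order bound, whereas a single pass in arbitrary order costs $\min\{n,1/\epsilon\}$. The lower bounds are worst-case over data sets and allow unlimited local computation.

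## 1 Introduction

### 1.1 Motivation

In survival analysis we observe records $(X_j,Y_j,\Delta_j)$, $j=1,\dots,n$. Here $X_j\in\mathbb R^p$ is a covariate vector, $Y_j$ is an observed time, and $\Delta_j$ equals $1$ for an event and $0$ for a censored record. Cox regression [1] with a ridge penalty minimizes

$$
F(\beta)\triangleq\frac1n\sum_{i=1}^n\Delta_i\Big[-X_i^\top\beta+\log\sum_{j=1}^n\mathbb I(Y_j\ge Y_i)e^{X_j^\top\beta}\Big]+\frac\lambda2\|\beta\|^2 .\tag{1}
$$

For an ordinary empirical risk, such as that of logistic regression, the gradient is a sum of one term per record. It can be computed in one pass with $p$ accumulators, or by $k$ sites that send $p$ numbers each. The objective (1) is a function composition in which every term involves a whole risk set $\{j:Y_j\ge Y_i\}$. This causes no trouble when the records are in one place and sorted by time. It is the main difficulty when they belong to different hospitals or arrive unsorted.

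Blanchet, Goldfarb, Iyengar, Li and Zhou [2] proposed to remove this cumulative sum structure by simulating unbiased gradients, with (1) as a main application. Their simulated gradient has finite variance and finite expected cost. To reach accuracy $\epsilon$, however, their methods either compute exact full gradients or average on the order of $\epsilon^{-2}$ simulated ones. This leaves two questions. How much of the cost of the risk sets can be removed by any algorithm at all? Does unbiased simulation reach that limit?

### 1.2 Contributions

We answer both questions when cost is measured in bits. Assume that $\|X_j\|\le1$, that $\lambda\in(0,1]$ is fixed, and that $n\ge12$ and $\epsilon\le c$, where $c$ is an absolute constant. With $k$ sites, assume also that $2\le k\le n/6$ and $\epsilon\le c/\sqrt k$. The worst-case cost of locating the minimizer of (1) to within $\epsilon$ is as follows. Every entry is both an upper and a lower bound, up to logarithmic factors.

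| Access to the records | Bits communicated or stored |
|---|---|
| $k$ sites, randomized | $kp+\min\{n,(k/\epsilon)^{2/3}\}$ |
| $k$ sites, deterministic | $kp+\min\{n,k/\epsilon\}$ |
| Arbitrary order, polylogarithmically many passes | $p+\min\{n,\epsilon^{-2/3}\}$ |
| Random order, polylogarithmically many passes | $p+\min\{n,1/(\epsilon\sqrt n)\}$ |
| Arbitrary order, one pass, $p$ fixed | $\min\{n,1/\epsilon\}$ |
| Random order, one pass, $p$ fixed | $1+\min\{n,1/(\epsilon\sqrt n)\}$ |

First, we construct the algorithms. The main one gives each site its own unbiased simulation of the cumulative hazard, so that only scalars are exchanged about the risk sets and the errors of different sites average out. No statistical model and no similarity between the sites is assumed.

Second, we prove the lower bounds. Their common tool is an inequality for the variance of a bilinear form that remains after $k$ private conversations (Lemma 6). It gives the exponent $2/3$ in both $k$ and $\epsilon$, and it also applies to randomly ordered streams.

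The upper bounds in the first three rows depend polynomially on $1/\lambda$, and they extend to the unpenalized problem under strong convexity. In the last three rows the constants are exponential in $1/\lambda$. In the last two, the power of the logarithm depends on $p$.

### 1.3 Related works

Stochastic composition optimization was studied in [3]. The unbiased gradients of [2] build on [4, 5], and randomly truncated power series are used for a similar purpose in [6].

For Cox's model, exact distributed methods such as [7] exchange risk-set sums at every event time. Cheaper procedures change the objective [8] or rely on identically distributed data [9]. The closest algorithm is that of Iashchinskaia and Gladin [10], who group neighbouring risk sets and keep a state whose size is $p$ plus the number of groups. Our deterministic upper bound is also a grouping method. Theorem 5 shows that no deterministic method reaches the randomized rate. We are not aware of earlier matching bounds for (1) in any of these models.

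The exponent $2/3$ comes from stratified sampling [11]. It also appears in [12], where two parties estimate the probability that one of their random variables exceeds the other. Lemma 5 is a variance form of the Gap-Hamming lower bound [13], and its proof adapts the argument of Hadar, Liu, Polyanskiy and Shayevitz [14]. Other multi-party forms of Gap-Hamming appear in [15].

Our streaming algorithms use four known devices: the sampling rule of [16], incomplete U-statistics [17], a tree in the style of the q-digest [18], and polynomial summaries of a likelihood [19].

### 1.4 Organization

In section 2, we describe the models and the algorithms. In section 3, we give examples. In section 4, we first prove that the simulated gradient is unbiased and bound its variance and cost. We then analyze the streaming algorithms and finally prove the lower bounds.

## 2 Problem Description and Algorithms

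### 2.1 Problem description

Throughout, $\|X_j\|\le1$ and $0\le\lambda\le1$. The times lie in $\{1,\dots,U\}$, where $U\ge n$ is a power of two, and ties are allowed. Let $\beta_\star$ minimize $F$ over the set $\mathcal D$ of Assumption 1 in section 4. For $\lambda>0$ we may choose $\mathcal D$ so that $\beta_\star$ is the unconstrained minimizer.

An algorithm is **$\epsilon$-accurate** if, for every admissible data set, its output is within $\epsilon$ of $\beta_\star$ with probability at least $2/3$. All size parameters are known in advance, and local computation is free.

**Coordinator model.** The records are divided arbitrarily among $k$ sites. Each site has a private channel to a coordinator, who produces the output. A site's messages depend on its records, the random coins and its own conversation. Each complete conversation is encoded in a prefix-free code. The cost is the worst-case total length of the conversations.

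**Streaming model.** The records are read $J$ times in the same order. The algorithm keeps $M\ge1$ bits between records and computes its output from its final state. The order is either arbitrary or uniformly random. In the second case, the success probability includes the order.

Write

$$
w_j=e^{X_j^\top\beta},\qquad S(t)=\sum_{Y_j\ge t}w_j,\qquad V(t)=\sum_{Y_j\ge t}w_jX_j .
$$

Then $\nabla F(\beta)=\lambda\beta-\frac1n\sum_i\Delta_iX_i+G(\beta)$, where

$$
G(\beta)=\frac1n\sum_i\Delta_i\frac{V(Y_i)}{S(Y_i)}=\frac1n\sum_jw_jX_j\Lambda(Y_j),\qquad \Lambda(t)=\sum_{Y_i\le t}\frac{\Delta_i}{S(Y_i)}.\tag{2}
$$

Only $G$ is difficult to compute.

### 2.2 Unbiased stochastic gradient simulation

**Definition 1.** A *stratum* $b$ is an interval of times. Its left endpoint is $t_b$ and its set of records is $\mathcal I_b$. We put

$$
n_b=|\mathcal I_b|,\quad d_b=\sum_{j\in\mathcal I_b}\Delta_j,\quad W_b=\sum_{j\in\mathcal I_b}w_j,\quad S_b=S(t_b),\quad V_b=V(t_b).
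$$

The sums restricted to the records of site $a$ are written $d_{ab}$, $W_{ab}$, $S_{ab}$ and $V^a(t)$. For $0<\delta\le1/4$, a stratum is *light* if $d_b\le\delta n$ and $W_b\le\delta S_b$.

**Algorithm 1: StratifiedGradient$(\beta,\delta)$**

1. Send $\beta$ to the sites and start with the single stratum $\{1,\dots,U\}$.
2. Collect all $d_{ab}$ and $W_{ab}$, which determine the $S_{ab}$. Halve every stratum that is neither light nor a single time. Repeat until no stratum is halved.
3. For each single-time stratum with $d_b>0$, send the pair $(t_b,\ d_b/S_b)$ to every site.
4. For each other stratum with $d_b>0$ and each site $a$, set
$$q_{ab}=\frac{W_{ab}+4\delta S_{ab}}{S_b},\qquad s_{ab}=\Big\lceil\frac{kq_{ab}}\delta\Big\rceil .$$
Repeat the following $s_{ab}$ times, with all draws independent.
   - Draw the time $\tau$ of a uniformly random event in $\mathcal I_b$.
   - Draw an integer $N\ge0$ with $\mathbb P(N\ge s)=2^{-s}$.
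   - Draw the times $\tau_1,\dots,\tau_N$ of records in $\mathcal I_b$, choosing record $j$ with probability $w_j/W_b$.
   - Set $Z=\sum_{s=0}^N(2W_b/S_b)^s\prod_{u=1}^s\mathbb I(\tau_u<\tau)$.
   - Send the pair $\big(\tau,\ d_bZ/(s_{ab}S_b)\big)$ to site $a$ only.
5. Site $a$ returns $\sum_{(\tau,\omega)}\omega V^a(\tau)-\sum_{j\text{ at site }a}\Delta_jX_j$, where the first sum is over the pairs it received.
6. **Output:** $\widehat g(\beta)=\lambda\beta+\frac1n(\text{sum of the returned vectors})$.

**Remark**: To make a draw, the coordinator chooses a site with probability proportional to $d_{ab}$ or $W_{ab}$ and asks it for one time. In step 5,

$$
\sum_{(\tau,\omega)}\omega V^a(\tau)=\sum_{j\text{ at site }a}w_jX_j\sum_{(\tau,\omega):\,\tau\le Y_j}\omega ,\tag{3}
$$

so one vector accumulator is enough, however many strata there are.

### 2.3 Gradient simulation from a shuffled stream

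In a randomly ordered stream, consecutive arrivals in a stratum form a sample from it. To use these samples, we expand $G$ in a series. For $i\in\mathcal I_b$, let $u_i=\sum_{l\in\mathcal I_b}\mathbb I(Y_l<Y_i)w_l/S_b<1$. Then

$$
\frac{V(Y_i)}{S(Y_i)}-\frac{V_b}{S_b}=\frac1{1-u_i}\sum_{l\in\mathcal I_b}\mathbb I(Y_l<Y_i)\frac{w_l}{S_b}\Big(\frac{V_b}{S_b}-X_l\Big).
$$

Expanding $1/(1-u_i)$ and summing over the nonempty strata gives

$$
nG(\beta)=\sum_b\Big[d_b\frac{V_b}{S_b}+\sum_{s\ge1}\ \sum_{l_1,\dots,l_s,i\in\mathcal I_b}\phi_{b,s}(l_1,\dots,l_s,i)\Big],\tag{4}
$$

where

$$
\phi_{b,s}(l_1,\dots,l_s,i)=\Delta_i\Big(\frac{V_b}{S_b}-X_{l_1}\Big)\prod_{u=1}^s\mathbb I(Y_{l_u}<Y_i)\frac{w_{l_u}}{S_b}.
$$

These kernels vanish when the stratum is a single time.

For a set partition $\pi$ of $\{1,\dots,s+1\}$, number its $|\pi|$ classes in the order of their smallest elements. Let $\pi(u)$ be the class of $u$, so that $\pi(1)=1$. Write $(x)_q=x(x-1)\cdots(x-q+1)$.

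**Algorithm 2: ShuffledGradient$(\beta,K,r)$**

1. Mark a record if fewer than $K$ earlier arrivals have a time at least as large as its own. The strata are the times of the marked records and the *gaps*, meaning the maximal intervals with no such time. Split every gap with fewer than $r$ records into single times.
2. In each remaining gap, divide the arrivals into $g_b=\lfloor n_b/r\rfloor$ consecutive groups of size $r$, leaving out the remainder. List each group as $j_1,\dots,j_r$, latest arrival first, and set
$$\psi_b=\sum_{s=1}^{r-1}\sum_\pi(n_b)_{|\pi|}\ \phi_{b,s}\big(j_{\pi(1)},\dots,j_{\pi(s+1)}\big).$$
3. Set $\widehat C(\beta)=\frac1n\sum_{\text{gaps }b}\frac1{g_b}\sum_{\text{groups}}\psi_b$.
4. **Output:** $\widehat g(\beta)=\lambda\beta-\frac1n\sum_i\Delta_iX_i+\frac1n\sum_bd_bV_b/S_b+\widehat C(\beta)$.

### 2.4 Optimization Algorithms

Every gradient estimate is used in the same iteration.

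**Algorithm 3: Simulated Gradient Descent**

1. Set $\beta_0=0$.
2. For $t=0,\dots,T-1$, let $\beta_{t+1}$ be the projection of $\beta_t-\widehat g(\beta_t)/L$ onto $\mathcal D$.
3. **Output:** $\beta_T$.

With a single pass in arbitrary order, we first build a summary and then run Algorithm 3 on it.

**Algorithm 4: Single Pass Summary$(h)$**

1. Give capacity $h$ to each dyadic interval of $\{1,\dots,U\}$ with more than one point. Single times have unlimited capacity.
2. Assign each arriving record to the largest dyadic interval that contains its time and is not full.
3. For each interval in use, keep its numbers of records and events, and the function $\beta\mapsto\sum_j(1,X_j)w_j$ over its records, stored as in Lemma 2. Also keep $\sum_i\Delta_iX_i$.
4. **Output:** the gradient of (1), as a function of $\beta$, with each time replaced by the left endpoint of its record's interval.

## 3 Examples

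In the first two examples, $\lambda>0$ is fixed and logarithmic factors are omitted.

### 3.1 Studies with several hospitals

Suppose that $k$ hospitals hold $n/k$ records each, with $n/k$ larger than an absolute constant. Take $\epsilon=n^{-1/2}$, the usual scale of sampling error. The pooled fit then costs

$$p+(n/k)^{1/3}$$

bits per hospital on average, and this cannot be improved. Deterministic methods need $p+\min\{n/k,\sqrt n\}$ bits per hospital. If each hospital sends one message and receives nothing, Theorem 6 shows that at least order $p\sqrt{n/k}$ bits per hospital are needed. Thus the cube root requires both randomization and interaction. For ridge logistic regression, Algorithm 3 with exact gradients uses only $p$ bits per hospital.

### 3.2 Unsorted registries

Fix $p$ and again take $\epsilon=n^{-1/2}$. One pass over an arbitrarily ordered file needs $n^{1/2}$ bits of memory, and polylogarithmically many passes need $n^{1/3}$. If the file has been shuffled, one pass with polylogarithmic memory is enough. At accuracy $n^{-3/2}$, every model in the table needs $n$ bits.

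### 3.3 The unpenalized partial likelihood

Theorem 1 applies with $\lambda=0$ whenever the Hessian is bounded below on $\mathcal D$. Its cost is polynomial in the bound on the linear predictors, although the weights $w_j$ vary exponentially. Theorems 4 and 5 also hold with $\lambda=0$, already for one covariate, distinct times and a constant condition number.

## 4 Theory

### 4.1 Definitions and Assumptions

**Assumption 1.** We know a compact convex set $\mathcal D\ni0$ and constants $R\ge1$ and $0<\mu\le L$ such that, for all $\beta\in\mathcal D$ and all $j$,

$$|X_j^\top\beta|\le R\qquad\text{and}\qquad\mu I\preceq\nabla^2F(\beta)\preceq LI .$$

**Remark**: The Jacobian of $V(t)/S(t)$ is a covariance matrix of vectors in the unit ball. Hence $\lambda I\preceq\nabla^2F\preceq(1+\lambda)I$ everywhere. Also $\|\nabla F(0)\|\le2$. For $\lambda>0$, Assumption 1 therefore holds for every data set with $\mu=\lambda$, $L=2$ and $\mathcal D$ the ball of radius $R=2/\lambda$. This ball contains the unconstrained minimizer. We call this the *ridge setting*.

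The notation $\widetilde O$ hides powers of the logarithms of $n$, $U$, $p$, $k$, $1/\epsilon$, $1/\mu$, $L$, $R$ and $\operatorname{diam}\mathcal D$. In statements restricted to the ridge setting, its constant may depend on $\lambda$.

**Lemma 1.** Let $e_t=\widehat g(\beta_t)-\nabla F(\beta_t)$ in Algorithm 3. Then

$$\|\beta_{t+1}-\beta_\star\|\le(1-\mu/L)\|\beta_t-\beta_\star\|+\|e_t\|/L .\tag{5}$$

If $\mathbb E\|e_t\|^2\le(\mu\epsilon/4)^2$ for all $t$ and $T\ge(L/\mu)\ln(4\operatorname{diam}\mathcal D/\epsilon)$, then $\mathbb E\|\beta_T-\beta_\star\|^2\le\epsilon^2/4$.

*Proof.* The map $\beta\mapsto\beta-\nabla F(\beta)/L$ is $(1-\mu/L)$-Lipschitz on $\mathcal D$. Projection is nonexpansive, and $\beta_\star$ is a fixed point of the projected map. This gives (5). The second claim follows by taking $L^2$ norms in (5) and iterating. ∎

**Lemma 2.** Fix $p$ in the ridge setting and let $A\ge2$. Consider a sum of at most $e^A$ terms $\alpha e^{z^\top\beta}$, with $|\alpha|\le1$ and $\|z\|\le A$, that arrive one at a time. It can be maintained in $A^{O(p)}$ bits with error at most $e^{-A}$ uniformly on $\mathcal D$.

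*Proof.* Replace each term by its Taylor polynomial of degree less than $q$. The error per term is at most $e^{AR}(AR)^q/q!$, which is at most $e^{-3A}$ for some $q=O(A)$. Add the $O(A)^p$ coefficients as the terms arrive. The coefficients, and the monomials on $\mathcal D$, have size at most $e^{O(A)}$, so $O(A)$ bits per coefficient suffice. ∎

### 4.2 Properties of the Stratified Gradient Simulation Algorithm

**Proposition 1.** The output of Algorithm 1 satisfies $\mathbb E\,\widehat g(\beta)=\nabla F(\beta)$.

*Proof.* Given $\tau$, we have $(W_b/S_b)\,\mathbb P(\tau_1<\tau\mid\tau)=1-S(\tau)/S_b$. Therefore

$$\mathbb E[Z\mid\tau]=\sum_{s\ge0}\Big(1-\frac{S(\tau)}{S_b}\Big)^s=\frac{S_b}{S(\tau)}.$$

So the pairs sent to site $a$ for stratum $b$ contribute $\sum_{i\in\mathcal I_b}\Delta_iV^a(Y_i)/S(Y_i)$ in expectation. This remains true if $s_{ab}=0$, because then $V^a$ vanishes on the stratum. For a single time it holds without expectation. Summing over $a$ and $b$ gives $nG(\beta)$ by (2). ∎

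**Proposition 2.** We have $\mathbb E\|\widehat g(\beta)-\nabla F(\beta)\|^2\le5\delta^3/k$.

*Proof.* Only light strata contribute randomness. In such a stratum,

$$1\le Z\le(1-2\delta)^{-1}\le1+4\delta,\qquad\|V^a(\tau)\|\le S_{ab},\qquad\|V^a(\tau)-V^a(t_b)\|\le W_{ab}.$$

Hence $d_bZV^a(\tau)/S_b$ lies within $d_bq_{ab}$ of the constant $d_bV^a(t_b)/S_b$. The average of $s_{ab}$ independent copies has variance at most

$$d_b^2q_{ab}^2/s_{ab}\le d_b^2q_{ab}\delta/k .$$

These averages are independent over $(a,b)$. Since $\sum_aq_{ab}\le5\delta$, $d_b\le\delta n$ and $\sum_bd_b\le n$, the total variance is at most $5\delta^2\sum_bd_b^2/(kn^2)\le5\delta^3/k$. ∎

**Proposition 3.** For $\beta\in\mathcal D$, Algorithm 1 creates $B=O(\delta^{-1}(R+\log n)\log U)$ strata. It uses $O(\log U)$ rounds and exchanges $O(kp+kB\log U)$ numbers in expectation.

*Proof.* The strata halved at a given depth are disjoint. Fewer than $1/\delta$ of them have $d_b>\delta n$. List those with $W_b>\delta S_b$ from left to right. From each to the next, $S_b$ is multiplied by at most $1-\delta$, and all these values lie in $[e^{-R},ne^R]$. So there are at most $1+\delta^{-1}(2R+\ln n)$ of them. There are $\log_2U$ depths, which gives the bound on $B$.

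Step 2 uses one round and $O(kB)$ numbers per depth. In step 4 we have $\sum_as_{ab}\le6k$ and $\mathbb EN=1$, and all the draws can be requested together. Steps 1 and 5 use $2kp$ numbers. ∎

**Theorem 1.** Suppose that Assumption 1 holds, and let $\kappa=L/\mu$.

(a) In the coordinator model there is an $\epsilon$-accurate algorithm with $\widetilde O(\kappa)$ rounds and cost
$$\widetilde O\Big(\kappa R^2\big[kp+\min\{n,(k/(\mu\epsilon))^{2/3}\}\big]\Big).$$

(b) There is a deterministic one with $k/(\mu\epsilon)$ in place of $(k/(\mu\epsilon))^{2/3}$.

(c) For streams in arbitrary order there is an $\epsilon$-accurate algorithm with $\widetilde O(\kappa)$ passes and memory $\widetilde O\big(R^2[p+\min\{n,(\mu\epsilon)^{-2/3}\}]\big)$.

*Proof.* (a) Let $\sigma=\mu\epsilon/8$. Run Algorithm 3 with Algorithm 1, taking $\delta=\min\{1/4,(k\sigma^2/5)^{1/3}\}$. The gradient has mean squared error at most $\sigma^2$, and $k/\delta=O(k+(k/\sigma)^{2/3})$.

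To count bits, round the weights to multiples of $2^{-q}$, so that their sums are exact. The proofs of Propositions 1–3 apply to (2) with these rounded weights. Also round the transmitted quotients and vectors, and round each iterate before projecting it. Together these changes add at most $\operatorname{poly}(n,p,k,B,L,e^R)\,2^{-q}$ to the gradient error. This is at most $\sigma$ for some $q=\widetilde O(R)$.

The whole run uses at most a known number $A=O(kBT)$ of variables $N$. We abort if one of them exceeds $\log_2(12A)$, which has probability at most $1/12$. This turns the expected cost into a worst-case cost. By Lemma 1 and Markov's inequality, the total failure probability is at most $1/4+1/12=1/3$.

For the alternative bound $n$, each site sends the scalars $(Y_j,\Delta_j,w_j)$, receives the values $\Lambda(Y_j)$, and returns its part of (2).

(b) Apply step 3 to every stratum with $d_b>0$, and omit step 4. For an event $i$ in a light stratum, $V_b/S_b$ is a mixture of $V(Y_i)/S(Y_i)$ and a vector in the unit ball, with weight at most $\delta$ on the latter. The gradient error is thus at most $2\delta$. Take $\delta=\min\{1/4,\sigma/2\}$.

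(c) Run the algorithm of (a) with $k=1$, reusing the memory in each iteration. Each repetition of step 2 takes one pass. The draws take one pass by reservoir sampling, and step 5 takes one pass by (3). ∎

### 4.3 Properties of the Shuffled Gradient Simulation Algorithm

In this section the order is uniformly random. Let $\mathcal H$ record the marked times and the stratum to which each position of the stream belongs, before the small gaps are split.

**Lemma 3.** Let $0<\delta<1$ and $K=\lceil\delta^{-1}\ln(100n)\rceil$.

(a) The gap or marked time that finally contains a record is known when the record arrives.

(b) Given $\mathcal H$, the arrival orders within the gaps are independent and uniform.

(c) With probability at least $0.98$, at most $100K(1+\ln n)$ times are marked and every gap satisfies $n_b\le\delta\,|\{j:Y_j\ge t_b\}|$.

*Proof.* (a) This is clear for a marked record. For an unmarked one, let $\tau$ be the $K$-th largest time among the earlier arrivals. The record's time is at most $\tau$. The time $\tau$ is marked, since its first arrival had fewer than $K$ predecessors with a time at least $\tau$. Every record marked later has a time greater than $\tau$. So the strata up to $\tau$ never change again.

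(b) Permute the records of one gap among their positions. Comparisons with records outside the gap are unchanged, so the marks outside it are unchanged. By the proof of (a), each position of the gap is preceded by $K$ records whose times lie above the whole gap. Any record of the gap placed there is therefore unmarked. Hence these permutations preserve $\mathcal H$, and (b) follows.

(c) The $s$-th arrival is marked with probability at most $K/s$. Markov's inequality gives the first claim with probability at least $0.99$.

For each of the at most $n$ risk sets $\mathcal R$, fix $\lceil\delta|\mathcal R|\rceil$ of its records with the smallest times. The first $K$ arrivals from $\mathcal R$ are all marked. They miss these records with probability at most $(1-\delta)^K\le1/(100n)$. A gap is an initial segment of a risk set and contains no marked record, so a union bound gives the second claim. ∎

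**Proposition 4.** Let $\gamma=e^{2R}\delta\le1/2$, and condition on a value of $\mathcal H$ for which the event of Lemma 3(c) holds. Put $\xi(\beta)=\widehat C(\beta)-\mathbb E[\widehat C(\beta)\mid\mathcal H]$. Then, on $\mathcal D$,

(a) $\|\widehat g(\beta)-\nabla F(\beta)-\xi(\beta)\|\le4\cdot2^{-r}$;

(b) $\xi$ is $36\gamma$-Lipschitz;

(c) $\mathbb E[\|\xi(\beta)\|^2\mid\mathcal H]\le(32r\gamma)^2/n$ for each fixed $\beta$.

*Proof.* In every gap, $w_l/S_b\le\gamma/n_b$. Hence $\|\phi_{b,s}\|\le2(\gamma/n_b)^s$.

(a) By Lemma 3(b), each group is a uniform sample without replacement. Exactly $(n_b)_{|\pi|}$ tuples in $\mathcal I_b^{s+1}$ have the pattern of equalities $\pi$, and $(j_{\pi(1)},\dots,j_{\pi(s+1)})$ is uniform among them. Thus the mean of $\psi_b$ is the series in (4) restricted to $s<r$. The omitted terms have total norm at most $\sum_{s\ge r}2n_b\gamma^s\le4n_b2^{-r}$.

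(b) The gradient of $\log(w_l/S_b)$ has norm at most $2$, and the Jacobian of $V_b/S_b$ has norm at most $1$. So the Jacobian of $\phi_{b,s}$ has norm at most $(4s+1)(\gamma/n_b)^s$. Since $\sum_\pi(n_b)_{|\pi|}=n_b^{s+1}$, we obtain

$$\|\psi_b\|\le4n_b\gamma,\qquad\|\nabla\psi_b\|\le n_b\sum_{s\ge1}(4s+1)\gamma^s\le18n_b\gamma .$$

Both $\widehat C$ and its conditional mean are therefore $18\gamma$-Lipschitz.

(c) Exchanging two records of a gap changes at most two groups. Since $g_b\ge n_b/(2r)$, it changes $\widehat C(\beta)$ by at most $16n_b\gamma/(ng_b)\le32r\gamma/n$.

Reveal the records in the gaps one position at a time. The completions that follow two different choices at one position correspond to each other by one exchange. So the Doob martingale of $\widehat C(\beta)$ has at most $n$ increments, each of norm at most $32r\gamma/n$. The increments are orthogonal, which proves (c). ∎

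**Theorem 2.** In the ridge setting with random order, there is an $\epsilon$-accurate algorithm with $\widetilde O(1)$ passes and memory

$$\widetilde O\big(p+\min\{n,1/(\epsilon\sqrt n)\}\big).$$

For fixed $p$, one pass suffices, with a power of the logarithm that depends on $p$.

*Proof.* Take the least $r\ge2$ with $4\cdot2^{-r}\le\mu\epsilon/32$. Choose $\delta$ so that

$$\gamma=\min\Big\{\frac\mu{72},\ \frac{\mu\epsilon\sqrt n}{2000\,r}\Big\}.$$

Run Algorithm 3 with Algorithm 2, evaluated with numerical error at most $\mu\epsilon/32$.

The point $\beta_\star$ does not depend on the order. So with probability at least $0.96$, the event of Lemma 3(c) holds and, by Proposition 4(c), $\|\xi(\beta_\star)\|\le\mu\epsilon/8$. On this event, parts (a) and (b) of Proposition 4 give, for every iterate,

$$\|e_t\|\le\frac{\mu\epsilon}4+\frac\mu2\|\beta_t-\beta_\star\| .$$

By (5), $\|\beta_T-\beta_\star\|\le(1-\mu/(2L))^T\operatorname{diam}\mathcal D+\epsilon/2$. This is at most $\epsilon$ for some $T=\widetilde O(1)$.

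We abort if too many times are marked, so the number of strata is $\widetilde O(\min\{n,1/\delta\})$. It remains to evaluate Algorithm 2 with $\widetilde O(1)$ bits per stratum and $O(1)$ further vectors. Its formula has $e^{\widetilde O(1)}$ terms, each a product of $\widetilde O(1)$ factors of size at most $e^{\widetilde O(1)}$. All its denominators are at least $e^{-R}$. Thus $\widetilde O(1)$ bits of precision suffice.

*Several passes.* The first pass finds the strata, the counts $n_b$ and $d_b$, and the times in the small gaps. Each gradient then takes three passes.

- The first computes the $S_b$.
- The second keeps $(Y_j,\Delta_j,w_j)$ for the unfinished group of each gap. Since $\pi(1)=1$, the vector $\psi_b$ equals $V_b/S_b-X_{j_1}$ times a scalar determined by these stored values. The record $j_1$ is the one being read when the group is completed. So we add to one scalar per gap and to one vector accumulator.
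- The third computes the resulting linear combination of the $V_b$, as in (3).

*One pass.* By Lemma 3(a), the groups can be formed as the records arrive. Keep the unfinished groups in full. This also keeps every record of a small gap. For each stratum, maintain $\sum_j(1,X_j)w_j$ as a function of $\beta$. For each gap and each $s<r$ and $q\le r$, maintain

$$\sum_{\text{groups}}\ \sum_{|\pi|=q}(1,X_{j_1})\,\Delta_{j_{\pi(s+1)}}\prod_{u=1}^s\mathbb I\big(Y_{j_{\pi(u)}}<Y_{j_{\pi(s+1)}}\big)\,w_{j_{\pi(u)}} .$$

These functions involve neither $n_b$ nor $S_b$, and Lemma 2 stores each of them in $\widetilde O(1)$ bits. Together with the counts and $\sum_i\Delta_iX_i$, they determine $\widehat g$ on all of $\mathcal D$. Algorithm 3 is run after the stream ends. ∎

### 4.4 Properties of the Single Pass Summary

**Theorem 3.** In the ridge setting with fixed $p$ and arbitrary order, there is a deterministic $\epsilon$-accurate algorithm with one pass and memory $\widetilde O(\min\{n,1/\epsilon\})$.

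*Proof.* In Algorithm 4, every interval in use other than the root has a full parent. So at most $\min\{n,1+2n/h\}$ intervals are used.

Let $\mathcal R_i$ and $\mathcal R_i'$ be the risk sets of record $i$ before and after the times are replaced. Compare each with their union. Their weighted means of $X$ then differ by at most

$$2e^{2R}\,\frac{|\mathcal R_i\triangle\mathcal R_i'|}{|\mathcal R_i\cup\mathcal R_i'|}.\tag{6}$$

A record $j$ lies in $\mathcal R_i\triangle\mathcal R_i'$ only if the intervals of $i$ and $j$ are nested and the larger has more than one point. Write $H_n=\sum_{s\le n}1/s$. There are two cases.

Suppose that the interval of $j$ contains that of $i$. For each $i$ there are at most $h\log_2U$ such $j$. Since $\sum_i1/|\mathcal R_i|\le H_n$, they contribute at most $hH_n\log_2U$ to the sum over $i$ of the fractions in (6).

Suppose instead that the interval $I$ of $i$ contains that of $j$. There are at most $D_I$ such $j$, where $D_I$ counts the records assigned to $I$ or to its subintervals. Also $|\mathcal R_i'|\ge\sum_{I'\ge I}D_{I'}$, where $I'$ ranges over $I$ and the intervals of the same length to its right. For each length,

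$$\sum_I\frac{D_I}{\sum_{I'\ge I}D_{I'}}\le H_n .$$

Each $I$ holds at most $h$ records, so this case also contributes at most $hH_n\log_2U$.

The gradient therefore changes by at most $4e^{2R}(h/n)H_n\log_2U$ on $\mathcal D$. Choose the largest integer $h$ for which this is at most $\mu\epsilon/8$, and apply Lemmas 1 and 2. If $h=0$, then $n=\widetilde O(1/\epsilon)$, and we store all the records with rounded covariates instead. ∎

### 4.5 Lower Bounds

Entropy $\mathrm H$ and mutual information $\mathrm I$ are measured in nats. For a random $x\in\{\pm1\}^m$, let $\mathrm{KL}(x)=m\ln2-\mathrm H(x)$. We put $c=10^{-5}$. All constants in $\Omega(\cdot)$ are absolute.

**Lemma 4.** For any ordering of the coordinates,

$$\|\mathbb Ex\|^2\le\sum_i\mathbb E\big[\mathbb E[x_i\mid x_{<i}]^2\big]\le2\,\mathrm{KL}(x).$$

*Proof.* The first inequality is Jensen's. By Pinsker's inequality, a sign with mean $t$ has entropy at most $\ln2-t^2/2$. The second inequality now follows from the chain rule. ∎

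**Lemma 5.** Let $x,y\in\{\pm1\}^m$ be independent of each other, with arbitrary laws. Let $\Gamma=\sum_i\omega_ix_iy_i$, where $0\le\omega_i\le1$. Then

$$\mathbb E\operatorname{Var}(\Gamma\mid y)\ge\sum_i\omega_i^2-2\,\mathrm{KL}(x)-2\,\mathrm{KL}(y).$$

*Proof.* Put $\zeta_i=x_i-\mathbb E[x_i\mid x_{<i}]$, $\alpha_i=\mathbb E\zeta_i^2$ and $\alpha_i'=\mathbb E\operatorname{Var}(y_i\mid y_{>i})$. The $\zeta_i$ are centred and orthogonal, so Bessel's inequality gives

$$\operatorname{Var}(\Gamma\mid y)\ge\sum_{i:\,\alpha_i>0}\frac{\mathbb E[\Gamma\zeta_i\mid y]^2}{\alpha_i}.$$

Moreover,

$$\mathbb E[\Gamma\zeta_i\mid y]=\omega_i\alpha_iy_i+\sum_{j>i}\omega_jy_j\,\mathbb E[x_j\zeta_i].$$

The last sum depends only on $y_{>i}$. So this expression has mean square at least $\omega_i^2\alpha_i^2\alpha_i'$. Since $\alpha_i,\alpha_i'\in[0,1]$,

$$\mathbb E\operatorname{Var}(\Gamma\mid y)\ge\sum_i\omega_i^2\alpha_i\alpha_i'\ge\sum_i\omega_i^2-\sum_i(1-\alpha_i)-\sum_i(1-\alpha_i').$$

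Apply Lemma 4 to $x$ in increasing order and to $y$ in decreasing order. ∎

The next lemma treats many parties that all interact with the same $y$. It says that information about $y$ must be paid for separately in each conversation.

**Lemma 6.** Let $y_1,\dots,y_m$ and $(x_e)_{e\in E}$ be independent uniform signs. Let

$$\Gamma=\sum_{e\in E}\omega_ex_ey_{b(e)},\qquad0\le\omega_e\le1 .$$

Partition $E$ into $E_0,E_1,\dots,E_A$, where the map $b$ is injective on each $E_a$ with $a\ge1$. Write $x_a=(x_e)_{e\in E_a}$, and let $z_a$ consist of $y$ and all the other signs. Let $\Pi=(\Pi_1,\dots,\Pi_A)$ be a function of $(x,y)$ such that, for each $a\ge1$,

(i) $x_a$ and $z_a$ are independent given $\Pi_a$;

(ii) $\Pi$ is a function of $(\Pi_a,z_a)$.

Then

$$\mathbb E\big[\mathbb E[\Gamma\mid\Pi,y,x_0]^2\big]\le|E_0|+2\sum_{a\ge1}\mathrm I\big(\Pi_a;\,x_a,y_{b(E_a)}\big).$$

*Proof.* By (i) and (ii), the law of $x_a$ given $(\Pi,z_a)$ is its law given $\Pi_a$. Hence, given $(\Pi,y,x_0)$, the vectors $x_1,\dots,x_A$ are independent with these laws. Let $\Gamma_a$ be the part of $\Gamma$ indexed by $E_a$. Then

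$$\operatorname{Var}(\Gamma\mid\Pi,y,x_0)=\sum_{a\ge1}\operatorname{Var}(\Gamma_a\mid\Pi_a,y).$$

Apply Lemma 5 to $x_a$ and $y_{b(E_a)}$ conditionally on $\Pi_a$. The signs are uniform before conditioning. By (i), the expected sum of the two conditional divergences is therefore $\mathrm I(\Pi_a;x_a,y_{b(E_a)})$. Thus

$$\mathbb E\operatorname{Var}(\Gamma\mid\Pi,y,x_0)\ge\sum_{e\notin E_0}\omega_e^2-2\sum_{a\ge1}\mathrm I\big(\Pi_a;x_a,y_{b(E_a)}\big).$$

Subtract this from $\mathbb E\Gamma^2=\sum_e\omega_e^2$. ∎

We now build a data set whose score at zero is exactly such a bilinear form.

**Definition 2.** Let $\ell,m$ be positive integers with $12\ell m\le n$. Put

$$\nu=\Big\lfloor\frac n{12\ell m}\Big\rfloor\ge\frac n{24\ell m}.$$

Take signs $y_b$ and $x_{ab}$ for $a\le\ell$ and $b\le m$. Let $p=1$ and $Y_j=j$, and write $N_j=n-j+1$ for the size of the $j$-th risk set. The first $6\ell m\nu$ records form $m$ consecutive *cells*. Cell $b$ consists of six consecutive runs of $\ell\nu$ records:

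| Run | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $X$ | $-y_b$ | $0$ | $y_b$ | $\theta_by_b$ | $0$ | $-\theta_by_b$ |
| $\Delta$ | $0$ | $(1+x_{ab})/2$ | $0$ | $0$ | $1$ | $0$ |

In run 2, each $a$ is used for $\nu$ records, which we call *sign records*. The constant $\theta_b\in(0,1/2]$ is defined by

$$\theta_b\sum_{\text{run }5}\frac1{N_j}=\frac12\sum_{\text{run }2}\frac1{N_j}.$$

The remaining records, at least $n/2$ of them, are censored. Equally many have covariate $1$ and $-1$, and one has covariate $0$ if their number is odd.

**Remark**: With $\lambda=0$, these data satisfy Assumption 1 for $\mathcal D=[-1,1]$, $R=L=1$ and $\mu=e^{-2}/72$. Indeed, there are at least $n/24$ events. In the risk set of each, the covariate values $1$ and $-1$ both have relative weight at least $e^{-2}/6$, so the weighted variance is at least $e^{-2}/3$. We call these parameters, with $p=1$, the *unpenalized setting*. In the ridge setting with $p>1$, we pad the covariates with zeros and read the first coordinate of the output.

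**Lemma 7.** For the data of Definition 2,

$$F'(0)=\frac{\ell\nu^2}{n^2}\,\Gamma,\qquad\Gamma=\sum_{a,b}\omega_{ab}x_{ab}y_b,$$

with constants $\omega_{ab}\in[1/2,1]$. In both settings, $\beta_\star$ has the sign of $-\Gamma$, and

$$|\beta_\star|\ge\frac{|\Gamma|}{1152\,\ell m^2}.\tag{7}$$

Suppose further that the signs are independent and uniform, and that $\epsilon\le c\,\ell^{-1/2}m^{-3/2}$. If the output of an $\epsilon$-accurate algorithm is measurable with respect to a $\sigma$-field $\mathcal G$, then

$$\mathbb E\big[\mathbb E[\Gamma\mid\mathcal G]^2\big]\ge\frac{\ell m}{200}.\tag{8}$$

*Proof.* Every event has covariate zero. The covariates in its risk set sum to $\ell\nu y_b$ in run 2 and to $-\theta_b\ell\nu y_b$ in run 5. By the choice of $\theta_b$, the terms of $F'(0)$ that do not involve $x$ cancel. What remains is the stated formula, where $\omega_{ab}$ is the average of $n/(2N_j)$ over the sign records of $(a,b)$. These records have $n/2\le N_j\le n$.

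Since $0<F''\le2$ and $|F'(0)|\le2$, we have $|\beta_\star|\ge|F'(0)|/2$. The lower bound on $\nu$ now gives (7).

Let $u\in\{\pm1\}$ be minus the sign of the output, and let $t=1152\,\ell m^2\epsilon$. For every data set with $|\Gamma|>t$, we have $u=\operatorname{sign}\Gamma$ with probability at least $2/3$. Hence

$$\mathbb E[u\Gamma]\ge\tfrac13\mathbb E|\Gamma|-\tfrac43t .$$

The products $x_{ab}y_b$ are independent uniform signs, so $\mathbb E\Gamma^4\le3(\mathbb E\Gamma^2)^2$. Hölder's inequality then gives $\mathbb E|\Gamma|\ge\sqrt{\mathbb E\Gamma^2/3}\ge\sqrt{\ell m/12}$. Since $t\le1152\,c\sqrt{\ell m}$, we obtain $\mathbb E[u\Gamma]\ge0.08\sqrt{\ell m}$. The Cauchy–Schwarz inequality gives (8). ∎

**Theorem 4.** Let $n\ge12$ and $\epsilon\le c$. In the ridge setting and in the unpenalized setting, every $\epsilon$-accurate algorithm satisfies the following.

(a) In the coordinator model with $2\le k\le n/6$ and $\epsilon\le c/\sqrt k$, its cost is $\Omega(\min\{n,(k/\epsilon)^{2/3}\})$, for any number of rounds.

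(b) For streams in arbitrary order, $JM=\Omega(\min\{n,\epsilon^{-2/3}\})$.

(c) For streams in random order, $JM=\Omega(\min\{n,1/(\epsilon\sqrt n)\})$.

*Proof.* We use Definition 2 with uniform signs. In each case we apply Lemma 6 with the coins and the order fixed, average over them, and compare the result with (8).

(a) Take

$$\ell=\lfloor k/2\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac n{12\ell},\ \Big(\frac c{\epsilon\sqrt\ell}\Big)^{2/3}\Big\}\Big\rfloor\ge1 .$$

Site $a\le\ell$ holds the sign records of $x_a=(x_{ab})_b$. The other sites hold the rest. If $k$ divides $n$, the records after the last cell can be moved so that all sites have equal size. We give $y$ to the coordinator, who can then simulate the other sites for free.

Let $\Pi_a$ be the conversation with site $a$. It takes a given value exactly when two conditions hold:

- site $a$ gives the recorded replies when it receives the recorded messages, which is a condition on $x_a$;
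- the rest of the system sends those messages when it receives those replies, which is a condition on $z_a$.

This proves (i). The rest of the system can be run from $z_a$ and the replies, which proves (ii). The output is a function of $(\Pi,y)$. Lemma 6 with $E_0=\emptyset$ gives

$$\frac{\ell m}{200}\le2\sum_a\mathrm H(\Pi_a\mid\text{coins})\le2\ln2\cdot(\text{cost}).$$

Finally, $\ell m=\Omega(\min\{n,(k/\epsilon)^{2/3}\})$.

(b) Take $\ell=1$ and $m$ as in (a), and put the sign records first. Let $\Pi_1$ consist of the memory states on entering and leaving that part of the stream in every pass. Conditions (i) and (ii) hold as in (a), and the output is a function of $(\Pi_1,y)$. Since $\mathrm H(\Pi_1)\le2JM\ln2$, we obtain $JM=\Omega(m)$.

(c) Take

$$m=\Big\lfloor\min\Big\{\frac n{12},\ \frac c{\epsilon\sqrt n}\Big\}\Big\rfloor .$$

The claim is trivial if $m<400$. Otherwise let $\ell=\lfloor n/(12m)\rfloor$. Then $\nu=1$, so each $x_{ab}$ appears in exactly one record. Since $\ell m\le n$, the hypothesis of (8) holds.

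Cut the stream into consecutive blocks of $Q=\lfloor m/400\rfloor$ positions, the last possibly shorter. There are $O(\ell)$ blocks. For block $s$, let $E_s$ consist of its sign records whose cell has no other record in that block. Let $E_0$ contain all the other sign records. A given sign record lies in $E_0$ with probability at most $6\ell Q/n\le1/800$. So $\mathbb E|E_0|\le\ell m/800$.

Let $O_s$ be the contents of the records of block $s$ outside $E_s$. Let $\Pi_s$ consist of $O_s$ and the states on entering and leaving block $s$ in every pass. It takes a given value exactly when two conditions hold:

- the block, with the recorded $O_s$, maps the recorded entry states to the recorded exit states, which is a condition on the signs in $E_s$;
- $O_s$ has its recorded value, and the rest of the stream produces the recorded entry states from the initial state and the recorded exit states, which is a condition on $y$ and the other signs.

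So (i) and (ii) hold as before. The final state is part of $\Pi$.

The records in $O_s$ lie outside the cells $b(E_s)$. Hence $O_s$ is independent of the signs in $E_s$ together with $y_{b(E_s)}$. The mutual information in Lemma 6 is therefore at most the entropy of the states, which is at most $2JM\ln2$. We conclude that

$$\frac{\ell m}{200}\le\frac{\ell m}{800}+O(\ell JM),$$

so $JM=\Omega(m)$. ∎

**Theorem 5.** Let $2\le k\le n/6$ and $\epsilon\le c$. In both settings, every deterministic $\epsilon$-accurate algorithm in the coordinator model has cost $\Omega(\min\{n,k/\epsilon\})$.

*Proof.* Use the construction of Theorem 4(a) with $m=\lfloor\min\{n/(12\ell),c/\epsilon\}\rfloor$. Suppose that the cost is at most $\ell m/400$. Let $\mathcal A_a$ be the set of values of $x_a$ consistent with $\Pi_a$. With $y$ fixed, replacing each $x_a$ by any element of $\mathcal A_a$ leaves the whole run unchanged.

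Marton's inequality [20] states that any random $x\in\{\pm1\}^m$ can be coupled with a uniform vector at expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(x)/2}$. Apply it to $x_a$ and to $\pm y$, conditionally on $\Pi_a$. The triangle inequality and concavity give

$$\mathbb E\operatorname{dist}(\pm y,\mathcal A_a)\le\sqrt{m\,\mathrm H(\Pi_a)} .$$

The sum over $a$ and both signs is at most $2\sqrt{\ell m\sum_a\mathrm H(\Pi_a)}\le\ell m/10$.

So there are two inputs $(x^+,y)$ and $(x^-,y)$ with the same output, where $x^\pm_{ab}=\pm y_b$ for all but $\ell m/10$ pairs $(a,b)$. The first has $\Gamma\ge\ell m/3$ and the second has $\Gamma\le-\ell m/3$. By (7), their minimizers have opposite signs and absolute values at least $1/(3456m)>\epsilon$. One output cannot be within $\epsilon$ of both. ∎

It remains to account for the dimension, and for algorithms that cannot revisit the data.

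**Theorem 6.** Consider the ridge setting with $n\ge12$ and $\epsilon\le c$. In (a) and (b), assume also that $2\le k\le n/6$ and $\epsilon\le c/\sqrt k$. Every $\epsilon$-accurate algorithm satisfies the following.

(a) In the coordinator model, its cost is $\Omega(kp)$.

(b) If the sites receive no messages, its cost is $\Omega(p\min\{n,\sqrt k/\epsilon\})$.

(c) With one pass in arbitrary order, $M=\Omega(p\min\{n,1/\epsilon\})$.

(d) With any number of passes in either order, $M=\Omega(p)$.

*Proof.* Multiplying the covariates by $\sqrt\lambda$ reduces the problem with penalty $1$ to the problem with penalty $\lambda$, without increasing the error. So we may take $\lambda=1$.

Let $\ell,m,\nu$ be as in Definition 2, with $m\sqrt\ell\,\epsilon\le c$. Draw independent uniform vectors $x_{ab}\in\{\pm1\}^p$, and fix an index $b_*\le m$. The data set consists of

- for each $(a,b)$, $\nu$ censored records with covariate $-x_{ab}/\sqrt p$ at time $3b-2$, and $\nu$ with covariate $x_{ab}/\sqrt p$ at time $3b$;
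- $\lfloor n/2\rfloor$ events with covariate $0$ at time $3b_*-1$;
- enough censored records with covariate $0$ at time $1$ to make $n$ in total.

Put $\Gamma_b=\sum_ax_{ab}$. Then $v=\nabla F(0)$ equals $\Gamma_{b_*}$ times a scalar that is at least $\nu/(3n\sqrt p)\ge1/(72\ell m\sqrt p)$.

We have $v=-\bar H\beta_\star$ for an averaged Hessian with $I\preceq\bar H\preceq2I$. So $\|\beta_\star+\frac34v\|\le\frac14\|v\|$. If $\|v\|\ge8\epsilon$, a successful output thus makes an angle of at most $30^\circ$ with $-v$.

Let $u$ be the unit vector opposite to the output, chosen arbitrarily if the output is zero. For such data, $\mathbb E[u^\top v]\ge(\frac23\cos30^\circ-\frac13)\|v\|\ge\|v\|/5$. As in Lemma 7, $\mathbb E\|\Gamma_{b_*}\|\ge\sqrt{\ell p/3}$. Therefore

$$\mathbb E[u^\top\Gamma_{b_*}]\ge\tfrac15\sqrt{\ell p/3}-\tfrac65\cdot576\,\ell m\sqrt p\,\epsilon\ \ge\ \tfrac1{10}\sqrt{\ell p}.\tag{9}$$

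From now on, all conditioning includes the coins and the order. Suppose that $\Pi$ does not depend on $b_*$, that $(\Pi,b_*)$ determines the output, and that the arrays $(x_{ab})_b$, $a\le\ell$, are independent given $\Pi$. By (9), the additivity of conditional variances and Lemma 4,

$$\frac{\ell mp}{100}\le\sum_b\mathbb E\big\|\mathbb E[\Gamma_b\mid\Pi]\big\|^2=\sum_{a,b}\mathbb E\big\|\mathbb E[x_{ab}\mid\Pi]\big\|^2\le2\,\mathrm H(\Pi).$$

We apply this four times. Let $m_{\max}=\lfloor\min\{n/(12\ell),\,c/(\epsilon\sqrt\ell)\}\rfloor$.

For (a) and (b), take $\ell=\lfloor k/2\rfloor$. Site $a\le\ell$ holds the records that depend on $(x_{ab})_b$, and the other sites hold the events. The remaining records can equalize the site sizes when $k$ divides $n$. Let $\Pi$ be the conversations with the first $\ell$ sites. Conditional independence follows as in Theorem 4(a). Take $m=1$ for (a) and $m=m_{\max}$ for (b).

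For (c), take $\ell=1$ and $m=m_{\max}$. Put the events last, and let $\Pi$ be the state just before them.

For (d), take $\ell=m=1$, and let $\Pi$ be the final state. ∎

**Corollary 1.** Under the conditions of section 1.2, every entry of the table is optimal up to logarithmic factors.

*Proof.* The upper bounds are Theorem 1 for rows 1–3, Theorem 2 for rows 4 and 6, and Theorem 3 for row 5. The terms $kp$ and $p$ are necessary by Theorem 6(a) and (d). The other terms are necessary by Theorem 4(a) for row 1, Theorem 5 for row 2, Theorem 4(b) for row 3, Theorem 4(c) for rows 4 and 6, and Theorem 6(c) for row 5. ∎

**Remark**: We have not determined the dependence on $p$ for a single pass, and we do not give an upper bound matching Theorem 6(b). The lower bounds concern the maximizer for a worst-case data set. They do not rule out cheaper estimators for data known to follow a proportional hazards model.
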